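\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Bilateral Trade from Transaction Records:\\
Minimax Regret When Only Completed Trades Are Disclosed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full feedback in online bilateral trade has been interpreted as post-trade
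transparency. A transaction record, however, exists only if there was a
transaction. We determine, up to logarithmic factors, the minimax regret of a
broker who sees the two valuations exactly in the rounds where the posted price
separates them. Valuations have bounded densities and finite $p$-th moments,
$p\in(1,2]$. For linear market values the rate is $T^{1/(2p-1)}$. For
$\beta$-H\"older market values in dimension $d$ it is $T^{1-2/(q+1+d/\beta)}$,
where $q=p/(p-1)$ and $\beta>0$ is arbitrary. The upper bounds allow
adversarial contexts and noise laws, and the lower bounds hold for i.i.d.\ data.
Without contexts the rate is $T^{\max\{1/3,(2-p)/p\}}$, so records match full
feedback precisely when $p\le 3/2$, and for every $p<2$ a single real covariate
raises the exponent. Contexts also decide whether the tails must be known. The
context-free rate is attained without knowledge of $p$, whereas in the linear
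model with $d\ge2$ no algorithm has the optimal exponent both at $p=2$ and at a
given $p\in(3/2,2)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A broker posts a price to two traders, and an asset changes hands if the price
falls between their private valuations. Since full efficiency is out of reach in
a single bilateral encounter~\cite{ms}, online learning asks how quickly
repeated encounters reveal the best price~\cite{cb}. In the brokerage
model~\cite{bolic,bachoc} the valuations are independent perturbations of a
common market value, which is also the best price. For bounded valuations with
bounded densities, the regret is of order $\log T$ if the valuations are
disclosed after every round (\emph{full feedback}), and about $\sqrt T$ if the
broker learns only who was willing to buy (\emph{two-bit feedback}).

Zhao~\cite{zhao} extended the full-feedback theory to valuations with only $p<2$
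moments. The linear rate becomes $T^{(2-p)/p}$, and it can be attained without
knowing $p$. That paper reads full feedback as post-trade transparency, with
transaction records as its first example, and attributes the free adaptivity to
the fact that the data do not depend on the price. But failed trades leave no
record, and the price decides which trades fail. This suggests a question:
\emph{what regret is achievable when the valuations are disclosed only for
completed trades?}

Our answer has four parts.
\textbf{(C1)} A randomization of the price turns certain records into almost
unbiased valuation samples, at a cost in regret per sample that does not depend
on how rare those records are (Lemma~\ref{lem:probe}).
\textbf{(C2)} The minimax regret is $\widetilde\Theta(T^{1/(2p-1)})$ in the
linear model, with a corresponding tight rate for every H\"older class
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound uses two markets
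with opposite market values in which the pairs that trade at all moderate prices
have exactly the same law.
\textbf{(C3)} Without contexts the minimax regret is
$\widetilde\Theta(T^{\max\{1/3,(2-p)/p\}})$, with a transition at $p=3/2$
(Theorem~\ref{thm:free}). For bounded valuations this gives $T^{1/3}$, strictly
between the two classical rates.
\textbf{(C4)} Adaptation to $p$ has no polynomial cost without contexts,
although the feedback depends on the price. With contexts it has one
(Theorem~\ref{thm:adapt}).

\subsection{Related work}

\textbf{Heavy-tailed bilateral trade.}
The closest work is~\cite{zhao}, whose model we keep apart from the feedback.
The exponent $1/(2p-1)$ appears there, in Remark~8.1, as a heuristic cost of one
selection method under full feedback, namely comparing realized gains. The rare
events behind that heuristic \cite[Lemma~D.3]{zhao} are the ones that our
algorithm samples. We show that under record feedback this exponent is a barrier
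for every algorithm, and that it is attained.

\textbf{Intermediate feedback.}
Jin~\cite{jin} treats semi feedback, which lies between full and two-bit
feedback, for bilateral trade with fixed roles. Cesa-Bianchi et
al.~\cite{transparency} compare disclosure rules in first-price auctions. In
market making, Maran and Restelli~\cite{maran} and Vischi, Stradi and
Marchesi~\cite{vischi} study the opposite censoring to ours: a single trader's
valuation is shown when there is \emph{no} trade. There the full-feedback rate
$\sqrt T$ survives. We know of no earlier regret analysis of brokerage from
completed trades.

\textbf{Statistical tools, and what we do not claim.}
Recovering a law from overlapping selected samples is a classical
problem~\cite{vardi,woodroofe}. Here the learner chooses the overlap and pays
for it. Our confidence sets combine pairwise tests on a net~\cite{birge} with a
Catoni-type influence function~\cite{catoni,chen} and the elliptical potential
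lemma~\cite{ay}. We also use median-of-means~\cite{bubeck}, Assouad's
method~\cite{tsybakov}, and nuisance functions drawn at random on a fine
partition, in the spirit of~\cite{robins}. Theorem~\ref{thm:adapt} follows the
usual pattern of non-adaptivity proofs for bandits~\cite{hadiji,genalti}. None
of these tools is new. The contributions are the sampling lemma, the hard
markets and the resulting rates.

\section{Setup and the Censoring Gap}\label{sec:setup}

In round $t\le T$ the environment chooses a context $x_t$ and two laws $F_t,G_t$
on $\R$, possibly depending on all earlier rounds. The broker sees $x_t$ and
posts a possibly randomized price $P_t\in\R$. The valuations $V_t\sim F_t$ and
$W_t\sim G_t$ are then drawn independently. A trade occurs if
$V_t\wedge W_t\le P_t\le V_t\vee W_t$. Under \emph{record feedback} the broker
observes $(V_t,W_t)$ if a trade occurs, and otherwise only that it did not.

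\begin{assumption}[Common mean and bounded density]\label{ass:density}
Both $F_t$ and $G_t$ have mean $m(x_t)\in[-1,1]$ and a density bounded by
$L\ge1$.
\end{assumption}

\begin{assumption}[Finite $p$-th moment]\label{ass:moment}
Both laws have $p$-th absolute central moment at most $\sigma^p$, where
$p\in(1,2]$. We write $q=p/(p-1)\ge2$.
\end{assumption}

In the \emph{linear model}, $m(x)=x^\top\phi$ with $x$ and $\phi$ in the unit
ball of $\R^d$. In the \emph{H\"older model}, $x\in[0,1]^d$, the partial
derivatives of $m$ of orders $1,\dots,\lceil\beta\rceil-1$ are bounded by $L_H$,
and those of order $\lceil\beta\rceil-1$ are H\"older with exponent
$\beta-\lceil\beta\rceil+1$ and constant $L_H$. An instance is \emph{stochastic}
if the contexts are i.i.d.\ and $(F_t,G_t)$ is a fixed function of $x_t$; this
is the setting of~\cite{zhao}. It is \emph{context-free} if $(F_t,G_t)=(F,G)$
for all $t$.

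The gain from trade is $g(\pi,v,w)=|v-w|\,\ind\{v\wedge w\le\pi\le v\vee w\}$.
Let $\ell_t(\pi)$ be the mean of $g(m(x_t),V,W)-g(\pi,V,W)$ under
$F_t\otimes G_t$. The regret is $R_T=\E\sum_t\ell_t(P_t)$. With
$\mu_t=F_t+G_t$ and $m=m(x_t)$, we have \cite[Lemma~3.1 and Appendix~A]{zhao}
\begin{equation}\label{eq:loss}
  \ell_t(\pi)=\int_{m\wedge\pi}^{m\vee\pi}|u-m|\,\mu_t(du)
  \le\min\{L(\pi-m)^2,\;2\sigma\}.
\end{equation}
The identity holds because $g(\cdot,v,w)$ jumps by $w-v$ at $v$ and by $v-w$
at $w$.

The constants $c,C>0$, and those implicit in $\asymp$ and $O(\cdot)$, may depend
on $(p,L,\sigma,d,\beta,L_H)$ but not on $T$. All theorems are stated for $T$
larger than such a constant.

\step{The gap.}
Take $F=G$ and a fixed price $\pi$. The records reveal the law of a valuation
given that it is below $\pi$, its law given that it is above $\pi$, and the
trade probability $2F(\pi)(1-F(\pi))$. They do not distinguish $F(\pi)$ from
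$1-F(\pi)$, so they do not identify the mean. The broker must move the price.
This helps only if some valuations fall between the prices used, and we assume
no lower bound on the densities.

\section{Main Results}\label{sec:results}

Let $1/\eps$ be an integer and cut $[-1,1]$ into closed \emph{ticks} of length
$\eps$. A \emph{window} is an interval that is a nonempty union of ticks. To
\emph{probe} a window $I$, draw a uniformly random tick $J\subset I$ and post
one of its two endpoints, chosen by a fair coin. The probe \emph{succeeds} if a
trade occurs and exactly one valuation lies in $J$. The other valuation is then
its \emph{label} $Y$.

\begin{lemma}[Sampling at the margin]\label{lem:probe}
Let $L\eps\le1/2$. Fix a round with laws $F,G$ of mean $m$, probe $I$, and let
$A$ indicate success.
\begin{enumerate}[label=(\roman*)]
\item $\E A\le L\eps$.
\item If $m\in I$, then $\E\,\ell(P)\le(4/\eps)\,|I|^2\,\E A$.
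\item Condition on $J$, on success, and on which trader supplies the label. Then
the law of $Y$ is within total variation $L\eps$ of that trader's law,
$|\E Y-m|\le4L\eps$, and $\E|Y-m|^p\le2\sigma^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
If exactly one valuation lies in $J$, then almost surely exactly one endpoint of
$J$ separates the two. So the probe succeeds with probability $1/2$, wherever
the other valuation is. Since $F(J),G(J)\le L\eps\le1/2$,
\[
  \E[A\mid J]=\tfrac12\bigl[F(J)(1-G(J))+G(J)(1-F(J))\bigr]
  \in\bigl[\tfrac14\mu(J),\,L\eps\bigr].
\]
This gives (i), and also $\E A\ge\eps\mu(I)/(4|I|)$. If $m\in I$, then
$\ell(P)\le|I|\,\mu(I)$ by~\eqref{eq:loss}, and (ii) follows. For (iii), say the
label is $V$. Its conditional law is $F(\cdot\mid J^c)$, which is at distance
$F(J)$ from $F$ and is at most $2F$. Its mean differs from $m$ by
$|\int_J(v-m)\,F(dv)|/(1-F(J))\le4L\eps$.
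\end{proof}

Part (iii) does not condition on the coin. In martingale arguments we therefore
reveal a round in two steps: first the context, the laws, the tick, the success
indicator and the identity of the labelling trader, and then everything else.
Summing (i) and (ii) over rounds that probe windows $I_t$ gives
\begin{equation}\label{eq:charge}
  \E\sum_tA_t\le LT\eps,\qquad
  \E\sum_t\ell_t(P_t)\ind\{m(x_t)\in I_t\}\le\frac4\eps\,\E\sum_tA_t|I_t|^2 .
\end{equation}
Thus regret can be charged to the rounds that yield labels.

\begin{theorem}[Contextual upper bounds]\label{thm:upper}
Under Assumptions~\ref{ass:density}--\ref{ass:moment} and record feedback, the
algorithm of Section~\ref{sec:upper}, which uses the class parameters, achieves
\[
  R_T\le C\,T^{1/(2p-1)}\log^2T\quad\text{(linear model)},\qquad
  R_T\le C\,T^{1-2/(q+1+d/\beta)}\log^2T\quad\text{(H\"older model)}.
\]
The contexts and laws may be chosen adaptively, and $\beta>0$ is arbitrary.
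\end{theorem}

\begin{theorem}[Contextual lower bounds]\label{thm:lower}
Let $p\in(1,2]$, $d\ge1$ and $L\sigma\ge8$. Every algorithm has
$R_T\ge c\,T^{1/(2p-1)}$ on some stochastic instance of the linear model, and
$R_T\ge c\,T^{1-2/(q+1+d/\beta)}$ on some stochastic instance of the H\"older
model. These instances have uniform contexts and $F_t=G_t$. The bounds hold even
if the broker also receives $\ind\{P_t\le V_t\}$ and $\ind\{P_t\le W_t\}$ in
every round.
\end{theorem}

\begin{theorem}[No contexts]\label{thm:free}
Consider context-free instances under record feedback.
\begin{enumerate}[label=(\roman*)]
\item One algorithm, whose only input is $T$, achieves
$R_T\le C\,(T^{1/3}+T^{(2-p)/p})\log^3T$ for all $p\in(1,2]$, $L$ and $\sigma$.
\item If $L\sigma\ge8$, every algorithm has $R_T\ge c\,(T^{1/3}+T^{(2-p)/p})$ on
some instance. The bound $cT^{1/3}$ already holds for bounded valuations.
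\end{enumerate}
\end{theorem}

\begin{theorem}[Contexts make adaptivity costly]\label{thm:adapt}
Consider stochastic instances of the linear model under record feedback, with
$d\ge2$ and $L\sigma\ge8$. Let $p\in(3/2,2)$. If an algorithm has regret at most
$R\ge1$ on all instances with variances at most $\sigma^2$, then its worst-case
regret at moment order $p$ is at least $c\,TR^{-p}-R$. In particular,
$R=\widetilde O(T^{1/3})$ forces regret $\widetilde\Omega(T^{1-p/3})$, and
$1-p/3>1/(2p-1)$.
\end{theorem}

\begin{remark}[Rate comparison]
Since $(2-p)/p=1-2/q$ and $1/(2p-1)=1-2/(q+1)$, the minimax exponents of $T$ are
as follows.
\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Model & Full feedback \cite{zhao} & Record feedback\\
\midrule
Context-free & $1-2/q$ & $\max\{1/3,\;1-2/q\}$\\
Linear & $1-2/q$ & $1-2/(q+1)$\\
H\"older & $1-2/(q+d/\beta)$, \ $\beta\le1$ & $1-2/(q+1+d/\beta)$, \ $\beta>0$\\
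\bottomrule
\end{tabular}
\end{center}
\end{remark}

\begin{remark}[Two-bit feedback]
Theorem~\ref{thm:lower} also applies to a broker who receives only the two bits.
Hence the $\widetilde O(\sqrt T)$ rate of~\cite{bachoc} does not extend to
$p<3/2$ in this model, contrary to \cite[Remark~2.5]{zhao}.
\end{remark}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We put the two models in a common form (Step~1), build confidence sets from the
labels (Step~2), bound the lengths of the successful windows (Step~3), and
apply~\eqref{eq:charge} (Step~4).

\step{Step 1: Piecewise linear approximation.}
In both models there are a partition of the contexts into $M$ cells, features
$z(x)\in\R^{d'}$ with $\|z(x)\|\le1$, and for each cell a vector $\phi$ with
$\|\phi\|\le B$, such that
\[
  |m(x)-z(x)^\top\phi|\le B\eps\quad\text{on that cell.}
\]
Here $d'$ and $B$ are known constants. In the linear model take $M=1$ and
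$z(x)=x$. In the H\"older model take $M=\lceil\eps^{-1/\beta}\rceil^d$ congruent
cubes. Let $z(x)$ list the $d'$ monomials of degree less than $\beta$ in the
displacement of $x$ from the center of its cube, divided by $\sqrt{d'}$, and
apply Taylor's theorem. We set $1/\eps=\lceil T^{1/(q+1)}\rceil$ and
$1/\eps=\lceil T^{1/(q+1+d/\beta)}\rceil$ respectively, so that in both cases
\begin{equation}\label{eq:balance}
  T\eps^{q+1}\asymp M .
\end{equation}

\step{Algorithm.}
Let $\Theta$ be an $\eps$-net of the ball of radius $B$ in $\R^{d'}$, contained
in that ball, with $|\Theta|\le(1+2B/\eps)^{d'}$. Put
\begin{gather*}
  b=(4L+B+1)\eps,\qquad U=(2\sigma+1+B)^p,\qquad \gamma=(8U)^{-1/(p-1)},\\
  \Lambda_n=\log(M|\Theta|T^2)+\gamma n(8b)^q,\qquad
  \psi(y)=\sgn(y)\log(1+|y|+|y|^p).
\end{gather*}
Each cell keeps its own labels $Y_1,\dots,Y_n$ and their features
$z_1,\dots,z_n$. For $\theta,\theta'\in\Theta$ write
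$\Delta_i=z_i^\top(\theta'-\theta)$ and define
\begin{gather*}
  Z_n(\theta,\theta')=\sum_{i\le n}\psi\Bigl(\gamma\sgn(\Delta_i)|\Delta_i|^{q-1}
  \bigl(Y_i-z_i^\top\tfrac{\theta+\theta'}2\bigr)\Bigr),\\
  \Theta_n=\Bigl\{\theta\in\Theta:\max_{\theta'\in\Theta}Z_n(\theta,\theta')\le\Lambda_n\Bigr\}.
\end{gather*}
In round $t$, take the current set $\Theta_n$ of the cell containing $x_t$.
Probe a shortest window $I_t$ that contains every $u\in[-1,1]$ with
$|u-z(x_t)^\top\theta|\le b$ for some $\theta\in\Theta_n$.

\step{Step 2: Confidence sets.}
We have $e^{\psi(y)}\le1+y+|y|^p$ for all real $y$. For $y\ge0$ this is an
equality, and for $y<0$ it is equivalent to $(1+|y|^p)^2\ge1+y^2$, which holds
since $1\le p\le2$.

Fix a cell, a net point $\phi^\circ$ within $\eps$ of its vector $\phi$, and
$\theta\in\Theta$. Let $\Delta_i=z_i^\top(\theta-\phi^\circ)$. By
Lemma~\ref{lem:probe}(iii), the conditional mean of $Y_i$ is within $b$ of
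$z_i^\top\phi^\circ$, and $Y_i-z_i^\top(\phi^\circ+\theta)/2$ has conditional
$p$-th absolute moment at most $U$. Since $(q-1)p=q$, the exponential of the
$i$-th term of $Z_n(\phi^\circ,\theta)$ has conditional mean at most
\[
  1+\gamma b|\Delta_i|^{q-1}-\tfrac\gamma2|\Delta_i|^q+\gamma^pU|\Delta_i|^q
  \le\exp\bigl(-\tfrac\gamma4|\Delta_i|^q+\gamma(8b)^q\bigr).
\]
Here we used $\gamma^pU=\gamma/8$ and $b|\Delta|^{q-1}\le|\Delta|^q/8+(8b)^q$.
Apply the maximal inequality for nonnegative supermartingales and take a union
bound over cells and over $\theta$. With probability at least $1-T^{-2}$, in
every cell and at all times,
\begin{equation}\label{eq:good}
  Z_n(\phi^\circ,\theta)\le\Lambda_n-\frac\gamma4\sum_{i\le n}
  |z_i^\top(\theta-\phi^\circ)|^q\qquad\text{for all }\theta\in\Theta .
\end{equation}
On this event $\phi^\circ\in\Theta_n$, so $m(x_t)\in I_t$ in every round. The
statistic $Z_n$ is antisymmetric, so each $\theta\in\Theta_n$ has
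$Z_n(\phi^\circ,\theta)\ge-\Lambda_n$. By~\eqref{eq:good},
\begin{equation}\label{eq:lq}
  \sum_{i\le n}|z_i^\top(\theta-\phi^\circ)|^q\le8\Lambda_n/\gamma
  \le C(\log T+n\eps^q)\qquad\text{for all }\theta\in\Theta_n .
\end{equation}

\step{Step 3: Window lengths.}
Stay on the event~\eqref{eq:good}, and suppose the cell receives $N\ge1$ labels
in total. Let $H_n=\mathrm{Id}+\sum_{i\le n}z_iz_i^\top$. For $n<N$ and
$\theta\in\Theta_n$, H\"older's inequality and~\eqref{eq:lq} give
\[
  \|\theta-\phi^\circ\|_{H_n}^2\le4B^2+CN^{1-2/q}(\log T+N\eps^q)^{2/q}
  \le C\bigl(N^{1-2/q}\log T+N\eps^2\bigr)=:S_N .
\]
The window that produces label $n+1$ therefore has length at most
$2\sqrt{S_N}\,\|z_{n+1}\|_{H_n^{-1}}+2b+2\eps$. The elliptical potential lemma
\cite[Lemma~11]{ay} gives
$\sum_{n<N}\|z_{n+1}\|_{H_n^{-1}}^2\le2d'\log(1+N)$. So the squared lengths of
the successful windows of the cell sum to at most
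$C(N^{1-2/q}+N\eps^2)\log^2T$.

\step{Step 4: Summing over cells.}
The label counts $N_1,\dots,N_M$ have expected sum at most $LT\eps$. By
concavity, $\E\sum_jN_j^{1-2/q}\le M^{2/q}(LT\eps)^{1-2/q}$. Failure
of~\eqref{eq:good} contributes at most $T^{-2}(2\sigma T+16T/\eps)\le C$. Hence
\eqref{eq:charge} and~\eqref{eq:balance} yield
\[
  R_T\le C\,T\Bigl[\Bigl(\frac M{T\eps}\Bigr)^{2/q}+\eps^2\Bigr]\log^2T+C
  \le C\,T\eps^2\log^2T .
\]
Substituting the two values of $\eps$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:free}(i)}\label{sec:free}

Once all prices stay in a short interval, every pair that straddles the interval
is recorded. Such pairs are frequent, and they reveal the conditional means of
the tails. The scarce labels are then needed only to estimate a bounded
quantity.

\step{Algorithm.}
Let $n=\lceil T^{1/6}\rceil$ and $\eps=1/n^2$. Every median-of-means estimate
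uses $k_T=\lceil24\log T\rceil$ blocks, and is $0$ if there are fewer than $k_T$
samples.

\emph{Stage 1.} Probe $[-1,1]$ with ticks of length $1/n$ until $n$ labels have
arrived. Let $\hat m_0$ be their median-of-means, projected onto $[-1,1]$.
Switch to ticks of length $\eps$. Let $I_0=[a_-,a_+]$ be the shortest window
containing $[\hat m_0-1/\log T,\hat m_0+1/\log T]\cap[-1,1]$.

\emph{Stage 2.} For $X\in\{V,W\}$ let $\nu_X^+=\E[X\mid X>a_+]$ and
$\nu_X^-=\E[X\mid X<a_-]$, and define
\[
  h_X(y)=\nu_X^-\ind\{y<a_-\}+y\,\ind\{y\in I_0\}+\nu_X^+\ind\{y>a_+\}.
\]
Estimate $\nu_V^+$ and $\nu_W^-$ by median-of-means over the earlier Stage~2
rounds with $V>a_+$ and $W<a_-$, and estimate $\nu_V^-$ and $\nu_W^+$
symmetrically. Let $\hat h_X$ be $h_X$ with the current estimates substituted.
Suppose Stage~2 has so far produced labels $Y_1,\dots,Y_N$ from traders
$X_1,\dots,X_N$. If $N=0$, probe $I_0$. Otherwise let $\hat m$ be the projection
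of $N^{-1}\sum_i\hat h_{X_i}(Y_i)$ onto $I_0$, and probe the shortest window
containing
\[
  [\hat m-w_N,\hat m+w_N]\cap I_0,\qquad w_N=(N^{-1/2}+\eps)\log T .
\]
All Stage~2 prices lie in $I_0$, so the rounds used to estimate $\nu_X^\pm$ are
indeed recorded.

\step{Step 1: Localization.}
By~\eqref{eq:charge} with tick length $1/n$, Stage~1 costs at most
$16n^2=O(T^{1/3})$, whether or not it ends. Apply Lemmas~\ref{lem:probe}(iii)
and~\ref{lem:mom} to the sequence of labels, continued by the constant $m$ if
the horizon is reached first. Outside an event of probability $T^{-3}$, if
Stage~1 ends then
\[
  |\hat m_0-m|\le4L/n+C(k_T/n)^{1/q}\le1/\log T .
\]
In that case $m\in I_0$ and $|I_0|\le1/(16L)$, as $T$ is large. Condition on
such an outcome of Stage~1.

\step{Step 2: Both tails are seen often.}
The density bound gives $\E|V-m|\ge\int_0^{1/(2L)}(1-2Ls)\,ds=1/(4L)$, so
$\E(V-m)_+\ge1/(8L)$. By H\"older's inequality,
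\[
  \frac1{16L}\le\E(V-a_+)_+\le\E\bigl[(V-m)\ind\{V>a_+\}\bigr]
  \le\sigma\Pr(V>a_+)^{1/q}.
\]
The same argument applies to the other three tail events, so each has
probability at least $\kappa=(16L\sigma)^{-q}$. Hence $|h_X|\le C$, the four
conditional laws have $p$-th moments at most $C$, and each of the two straddling
events has probability at least $\kappa^2$.

The valuations are i.i.d.\ over rounds. By a Chernoff bound and
Lemma~\ref{lem:mom}, the following holds with probability $1-O(1/T)$. For every
$s\ge s_0:=C\log T$, after $s$ rounds of Stage~2, all four estimates have error
at most
\[
  e_s:=C\,(s^{-1}\log T)^{1/q}.
\]

\step{Step 3: Accuracy of $\hat m$.}
We have $\E h_X(X)=m$. By the total variation bound in
Lemma~\ref{lem:probe}(iii), the bounded variables $h_{X_i}(Y_i)$ have
conditional means within $C\eps$ of $m$. By Azuma's inequality, with probability
$1-O(1/T)$, for every $N$ the average of the first $N$ of them is within
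$C(\sqrt{N^{-1}\log T}+\eps)\le w_N/2$ of $m$. On this event and that of Step~2,
\begin{equation}\label{eq:mhat}
  |\hat m-m|\le w_N/2+e_s\qquad(N\ge1,\ s\ge s_0).
\end{equation}

\step{Step 4: Regret.}
A window used with $N\ge1$ labels has length at most $2w_N+2\eps\le4w_N$, and
each value of $N$ is used for at most one success. By~\eqref{eq:charge}, the
Stage~2 rounds with $m\in I_t$ cost at most
\[
  \frac{C\log^2T}\eps\bigl(\log T+LT\eps\cdot\eps^2\bigr)\le C\,T^{1/3}\log^3T .
\]
If $m\notin I_t$, then $N\ge1$ and $|\hat m-m|>w_N$. So~\eqref{eq:mhat} gives
$w_N<2e_s$, and
\[
  |P_t-m|\le(w_N+\eps)+(w_N/2+e_s)\le6e_s .
\]
By~\eqref{eq:loss}, these rounds cost at most
$2\sigma s_0+36L\sum_{s\le T}e_s^2\le C\,T^{1-2/q}\log^2T$. The failure events
add $O(1)$. \qed

\section{Lower Bound}\label{sec:lower}

In this section and the next we construct instances with $L=2$ and $\sigma=4$.
Multiplying all valuations by $2/L$ then covers every pair with $L\sigma\ge8$.
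Our market values are small, so this affects only constants. We first show that
a context can conceal a random state of the market.

\begin{lemma}[Hidden types]\label{lem:types}
Let the contexts be i.i.d.\ with an atomless law, let $\rho$ be a random
\emph{type} with finitely many values, and let the laws $F_{x,\rho}$ satisfy
Assumptions~\ref{ass:density}--\ref{ass:moment} with mean $m(x)$. In the
\emph{hidden-type market}, each round draws a fresh unobserved type $\rho_t$ and
sets $F_t=G_t=F_{x_t,\rho_t}$. The regret of any algorithm in this market is at
most its supremum over the stochastic instances $x\mapsto F_{x,\rho(x)}$, where
$\rho(\cdot)$ is a fixed measurable function.
\end{lemma}

\begin{proof}
Split the context space into $N$ sets of equal probability and give each an
independent type. Unless two of the $T$ contexts fall in the same set, this
random instance can be coupled to agree with the hidden-type market. The two
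expected regrets differ by at most $2\sigma T\cdot T^2/N$. Let $N\to\infty$.
\end{proof}

Define $\eta(\pi)=\min\{1,2(|\pi|-3/4)_+\}$, the fraction of $[3/4,5/4]$ that
lies below $|\pi|$. For laws $Q\ll Q'$ of $(V,W)$ and $S\subset\R^2$, write
$\chi^2(S)=\int_S(dQ/dQ'-1)^2\,dQ'$. Let $S_\pi$ be the set of pairs that trade
at price $\pi$.

\begin{lemma}[A hard family]\label{lem:family}
For every small enough $\eps>0$ there are a random type $\rho$ with finitely
many values and laws $F_{m,\rho}$, $|m|\le\eps$, with mean $m$, density at most
$2$ and $p$-th absolute central moment at most $4^p$, with the following
properties.
\begin{enumerate}[label=(\roman*)]
\item For every type, $\ell(\pi)\ge\eta(\pi)/16$. If $m\pi\le0$, then
$\ell(\pi)\ge m^2/4$.
\item Let $Q_m=\E_\rho[F_{m,\rho}\otimes F_{m,\rho}]$. At price $\pi$, the laws
under $Q_m$ and $Q_{-m}$ of the record together with the two bits satisfy
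\begin{equation}\label{eq:kl}
  \KL\le C\bigl(\eps^{q+1}+\eps^{q-1}\eta(\pi)\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

Under full feedback one hides the mean in a single distant
component~\cite{zhao}. That does not suffice here, because an outlier is
recorded whenever its partner is on the other side of the price. We use several
scales, and correlate the asymmetry at one scale with the mass at another so
that all pairs on opposite sides cancel.

\begin{proof}
\textbf{Step 1 (Scales).}
Let $k=\lceil q\rceil\ge2$, and define $r$ and $\Gamma$ by
\[
  \Gamma=8k^2r^{k(p-1)},\qquad(4k+5)\,\Gamma\eps=\tfrac14 .
\]
Then $r\to\infty$ as $\eps\to0$, and
\begin{equation}\label{eq:r}
  r^{-k}\asymp\eps^{q-1},\qquad r\le C/\eps .
\end{equation}
For $0\le i\le k$ let $K_i^\pm$ be the interval of length $1/2$ centered at
$\pm r^i$, and let $K_*=[-\eps,\eps]$. These intervals are disjoint for small
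$\eps$. On the index set $\mathcal J=\{*,0,1,\dots,k\}$ define the weights
\[
  a_*=\eps,\qquad a_j=\frac{r^{-jp}}{2k}\quad(1\le j\le k),\qquad
  a_0=1-\sum_{j\ne0}a_j\ge\tfrac12 .
\]

\step{Step 2 (A staircase matrix).}
We construct numbers $D_{ij}$, for $0\le i\le k$ and $j\in\mathcal J$, such that
\begin{enumerate}[label=(\alph*)]
\item $\sum_ir^iD_{ij}=a_j$ for every $j\in\mathcal J$;
\item $D_{ij}=D_{ji}$ and $|D_{ij}|\le2r^{1-k}$ for $0\le i,j\le k$;
\item $D_{i*}=\eps r^{-k}\ind\{i=k\}$;
\item $|D_{ij}|\le\Gamma a_ia_j$ for all $i$ and $j$.
\end{enumerate}
Take (c) as a definition. It satisfies (a) and (d) for $j=*$. Next, list
$\{0,\dots,k\}$ in the order
\[
  (v_0,v_1,\dots,v_k)=(k,\,0,\,k-1,\,1,\,\dots,\,\lfloor k/2\rfloor).
\]
Each sum $v_l+v_{l+1}$, and also $2v_k$, equals $k-1$ or $k$. Set $y_{-1}=0$ and
$y_l=a_{v_l}r^{v_l}-y_{l-1}$. Then $|y_l|\le\sum_{j=0}^ka_jr^j\le2$. Let $E$ be
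the symmetric matrix with $E_{v_lv_{l+1}}=E_{v_{l+1}v_l}=y_l$ for $l<k$, with
$E_{v_kv_k}=y_k$, and with all other entries zero. Its column $v_l$ sums to
$y_{l-1}+y_l=a_{v_l}r^{v_l}$. Hence $D_{ij}=r^{-i-j}E_{ij}$ satisfies (a).
Nonzero entries have $i+j\ge k-1$, which gives (b). They also have $i+j\le k$,
and $a_ia_j\ge r^{-(i+j)p}/(4k^2)$, which gives (d).

\step{Step 3 (Types).}
Let $\rho=(\rho_j)_{j\in\mathcal J\setminus\{0\}}$ be independent fair signs.
With $\bar D_i=\sum_{j\in\mathcal J}D_{ij}$, put
\begin{gather*}
  \alpha_j=a_j(1+\rho_j/2)\quad(j\ne0),\qquad
  \alpha_0=1-\sum_{j\ne0}\alpha_j,\\
  \omega_i=\bar D_i+2\sum_{j\ne0}\rho_j\Bigl(\frac{D_{ij}}{a_j}-\bar D_i\Bigr)
  \quad(0\le i\le k).
\end{gather*}
We claim that
\begin{equation}\label{eq:ident}
  \sum_ir^i\omega_i=1\ \text{ for every type},\qquad
  \E_\rho[\omega_i\alpha_j]=D_{ij}\ \text{ for all }i,j .
\end{equation}
The first identity holds because (a) gives
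$\sum_ir^iD_{ij}/a_j=1=\sum_ir^i\bar D_i$. For $j\ne0$ the second reads
$a_j\bar D_i+a_j(D_{ij}/a_j-\bar D_i)=D_{ij}$. For $j=0$ it follows from
$\E\omega_i=\bar D_i$ and $\sum_j\alpha_j=1$.

By (d), $|\bar D_i|\le\Gamma a_i$ and $|\omega_i|\le(4k+5)\Gamma a_i$. So
$|m\omega_i|\le a_i/4$ for $|m|\le\eps$. Also $\alpha_j\ge a_j/2$ for all $j$
when $\eps$ is small. Let $F_{m,\rho}$ be uniform within each of our intervals,
with masses
\[
  F_{m,\rho}(K_*)=\alpha_*,\qquad
  F_{m,\rho}(K_i^\pm)=\tfrac12(\alpha_i\pm m\omega_i)\ge a_i/8 .
\]
This is a probability law with density at most $2$, and its mean is $m$
by~\eqref{eq:ident}. Its $p$-th absolute central moment is at most
$(3/2)^p(1+\sum_{j=1}^k\alpha_jr^{jp})\le(3/2)^p\cdot\frac74\le4^p$.

The intervals $K_0^\pm$ have mass at least $1/16$ each and lie at distance at
least $1/2$ from $m$. The density on $K_*$ is at least $1/4$. Since
$\mu=2F_{m,\rho}$, claim (i) follows from~\eqref{eq:loss}.

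\step{Step 4 (Cancellation).}
Call a product of two of our intervals a \emph{block}. Both $Q_m$ and $Q_{-m}$
are symmetric in the two traders and uniform within each block. A block with
indices $i,j$ has mass at least $a_ia_j/64$. For signs $s,s'$,
\eqref{eq:ident} and (b) give
\begin{align*}
  (Q_m-Q_{-m})(K_i^s\times K_j^{s'})&=\tfrac m2(sD_{ij}+s'D_{ji})
   =\tfrac{s+s'}2\,mD_{ij},\\
  (Q_m-Q_{-m})(K_i^s\times K_*)&=s\,mD_{i*}.
\end{align*}
So the two laws agree on all blocks with opposite signs. They also agree on
$K_*\times K_*$. By (d), any other block contributes at most
$64\eps^2\Gamma|D_{ij}|\le C\eps|D_{ij}|$ to $\chi^2$. Using (b), (c),
\eqref{eq:r} and $2(k-1)\ge k$, we obtain
\begin{align*}
  \chi^2(\text{blocks involving }K_*)&\le C\eps^2r^{-k}\le C\eps^{q+1},\\
  \chi^2(\text{blocks with equal signs})&\le C\eps r^{1-k}\le C\eps^{q-1},\\
  \mathrm{TV}(Q_m,Q_{-m})^2&\le C\eps^2r^{2-2k}\le C\eps^{q+1}.
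\end{align*}

\step{Step 5 (Information in one round).}
If $|\pi|>1$, then $\eta(\pi)\ge1/2$, and~\eqref{eq:kl} follows from
$\KL\le\chi^2(\R^2)$ by data processing. Now let $|\pi|\le1$. A pair in a block
with equal signs trades only if one of its valuations lies in the part of
$K_0^\pm$ between $0$ and $\pi$. Such pairs fill at most a fraction $2\eta(\pi)$
of the block. Thus $\chi^2(S_\pi)\le C(\eps^{q+1}+\eps^{q-1}\eta(\pi))$.

Outside $S_\pi$ the feedback has two outcomes: both valuations above $\pi$, or
both below. Each has probability at least $32^{-2}$. Together they add at most
$C\,\mathrm{TV}(Q_m,Q_{-m})^2$ to the $\chi^2$-divergence of the feedback, which
bounds its KL divergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1 (Hypotheses).}
We use $M$ regions of probability $1/M$ each, and functions $\varphi_j$
supported in region $j$. They satisfy $|\varphi_j|\le1$, and $|\varphi_j|\ge1/2$
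on a \emph{core} of probability at least $c/M$. For $\theta\in\{\pm1\}^M$ let
$m_\theta=\eps\sum_j\theta_j\varphi_j$.

In the linear model, take $x$ uniform on the unit ball, $M=1$,
$\varphi_1(x)=x_1$ and $\eps=c_1T^{-1/(q+1)}$. In the H\"older model, take $x$
uniform on $[0,1]^d$ and cubes of side $h$, where
$1/h=\lceil T^{1/(\beta(q+1)+d)}\rceil$. Let the $\varphi_j$ be rescaled copies
of one smooth bump with support in the open unit cube, and let
$\eps=c_1h^\beta$. For a small constant $c_1$, every $m_\theta$ belongs to the
model. In both cases $T\eps^{q+1}/M\le c_1^{q+1}$.

By Lemma~\ref{lem:types}, it suffices to consider the hidden-type markets with
laws $F_{m_\theta(x),\rho}$. Let $R_j(\theta)$ be the expected regret incurred
in region $j$, and let $\theta^j$ be $\theta$ with its $j$-th sign reversed.

\step{Step 2 (One region).}
We claim that $R_j(\theta)+R_j(\theta^j)\ge c\,T\eps^2/M$. We may assume
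$R_j(\theta)\le T\eps^2/M$. Reversing the sign replaces $m$ by $-m$ in region
$j$ and changes nothing elsewhere. By the chain rule, \eqref{eq:kl} and
$\eta\le16\ell$, the KL divergence between the laws of the observed history
under $\theta$ and $\theta^j$ is at most
\[
  C\bigl(T\eps^{q+1}/M+\eps^{q-1}R_j(\theta)\bigr)\le Cc_1^{q+1}\le\tfrac18
\]
for small $c_1$. By Pinsker's inequality their total variation distance is at
most $1/4$.

The context $x_t$ is independent of the past. Given $x_t=x$ in the core, the
probability under $\theta$ that $m_\theta(x)P_t\le0$ and the probability under
$\theta^j$ that $m_{\theta^j}(x)P_t\le0$ therefore sum to at least $3/4$. Each
of these errors costs at least $\eps^2/16$, by Lemma~\ref{lem:family}(i).
Summing over $t$ proves the claim.

\step{Step 3 (Assouad averaging).}
Sum over $j$ and average over $\theta$. Some $\theta$ has regret at least
$cT\eps^2$, which is the stated rate in each model.
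\end{proof}

For records without the two bits we will use a simpler bound. If $Q'$ is a
mixture of laws $F\otimes F$, then $Q'(S_\pi^c)\ge1/2$. By Cauchy--Schwarz,
$|Q(S_\pi)-Q'(S_\pi)|^2\le\chi^2(S_\pi)$. So the two laws of the record satisfy
\begin{equation}\label{eq:three}
  \KL\le\chi^2(S_\pi)+\frac{|Q(S_\pi)-Q'(S_\pi)|^2}{Q'(S_\pi^c)}
  \le3\chi^2(S_\pi).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:free}(ii)]
For $p<2$ and $(2L\sigma)^p\ge8$, \cite[Proposition~6.2]{zhao} gives regret at
least $cT^{(2-p)/p}$ even under full feedback, on instances with $x_t\equiv1$.
It remains to prove the bound $cT^{1/3}$.

For $m=\pm\eps$, let both traders have the law with mass $\eps$ on $K_*$, mass
$(1-\eps+m)/2$ on $K_0^+$ and mass $(1-\eps-m)/2$ on $K_0^-$, uniform within
each. It has mean $m$ and satisfies Lemma~\ref{lem:family}(i). The two product
laws agree on the blocks with opposite signs. The blocks involving $K_*$
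contribute $O(\eps^3)$ to $\chi^2$, and those with equal signs contribute
$O(\eps^2)$. At most a fraction $2\eta(\pi)$ of the latter trades.
By~\eqref{eq:three}, $\KL\le C(\eps^3+\eps^2\eta(\pi))$, which
implies~\eqref{eq:kl} with $q=2$. Step~2 of the preceding proof, with $M=1$,
$\varphi_1\equiv1$ and $\eps=c_1T^{-1/3}$, gives regret at least $cT^{1/3}$.
\end{proof}

\section{The Price of Adaptivity}\label{sec:adapt}

The algorithm of Section~\ref{sec:free} needs no tail parameters, because the
records show it the tails of $F$ and $G$ directly. With contexts, a light tail
shared by most markets can look exactly like a heavy tail confined to a few. We
make those few the only markets in which small pricing errors matter.

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
\textbf{Step 1 (Two markets).}
Let $x=(1,s)/\sqrt2$ with $s$ uniform on the unit ball of $\R^{d-1}$, so that
small constant market values are linear. For large $\tau$, put
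\[
  \delta=\tau^{1-p},\qquad\delta'=\delta+1/\tau,\qquad w=\tau^{-2},\qquad
  u=(\delta+\delta')/\tau\in[2\tau^{-p},3\tau^{-p}].
\]
Define $\lambda$ by $\lambda u=(1-\lambda)(1+\delta')w$, so that
$\lambda\asymp\tau^{p-2}$. The type is \emph{rare} with probability $\lambda$
and \emph{common} otherwise. Let $K_-,K_+,K_\tau$ be the intervals of length
$1/2$ centered at $-1$, $1$ and $1+\tau$, and now let
$K_*=[-\delta/2,\delta/2]$. The laws are uniform within these intervals, with
the following masses.
\begin{center}\small
\begin{tabular}{@{}llccccc@{}}
\toprule
Market & Type & $K_-$ & $K_*$ & $K_+$ & $K_\tau$ & Mean\\
\midrule
Light & rare & $1/2$ & $\delta$ & $1/2-\delta$ & $0$ & $-\delta$\\
Light & common & $(1+\delta')/2$ & $0$ & $(1-\delta')/2-w$ & $w$ & $-\delta$\\
Heavy & rare & $1/2$ & $\delta$ & $1/2-\delta-u$ & $u$ & $\delta'$\\
Heavy & common & $(1-\delta')/2$ & $0$ & $(1+\delta')/2$ & $0$ & $\delta'$\\
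\bottomrule
\end{tabular}
\end{center}
All densities are at most $2$. The light laws have variance at most
$(5/4)^2+1+o(1)\le4^2$. The heavy laws have $p$-th absolute central moment at
most $(5/4)^p+3+o(1)\le4^p$. By Lemma~\ref{lem:types}, the regret in the light
hidden-type market is at most $R$, and it suffices to bound the regret in the
heavy one from below.

\step{Step 2 (Comparing the pair laws).}
Let $Q$ and $Q'$ be the light and heavy laws of $(V,W)$, averaged over the type.
They agree on $K_-\times K_*$ and $K_*\times K_*$. By the choice of $\lambda$,
they also agree on $K_-\times K_\tau$ and $K_-\times K_+$. Up to exchanging the
traders, the remaining blocks contribute to $\chi^2$ as follows.
\begin{itemize}
\item On $K_*\times K_+$ and $K_*\times K_\tau$ the masses differ by
$\lambda\delta u$, and the $Q'$-mass is at least this large. Each contributes at
most $\lambda\delta u$.
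\item On $K_-\times K_-$ and $K_+\times K_+$ the masses are of order $1$ and
differ by $O(\delta)$. Each contributes $O(\delta^2)$.
\item On $K_+\times K_\tau$ and $K_\tau\times K_\tau$ we have $Q\le CQ'$, and
the $Q'$-mass is $O(w)$. Each contributes $O(w)=O(\delta^2)$.
\end{itemize}

\step{Step 3 (Information costs regret).}
Let $\eta_*(\pi)$ be the fraction of $K_*$ below $\pi$. At price $\pi$, at most
a fraction $\eta_*(\pi)$ of each block in the first item trades, and at most a
fraction $2\eta(\pi)$ of each block in the other two. By~\eqref{eq:loss}, the
loss in the light market, averaged over the type, satisfies
\[
  \bar\ell(\pi)\ge\lambda\delta^2\eta_*(\pi)+\eta(\pi)/4 .
\]
We have $u/\delta\le3/\tau$, and $\delta^2\le1/\tau$ because $p\ge3/2$.
So~\eqref{eq:three} bounds the KL divergence of one record by
\[
  C\bigl(\lambda\delta u\,\eta_*(\pi)+\delta^2\eta(\pi)\bigr)
  \le C\,\bar\ell(\pi)/\tau .
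\]
By the chain rule, the whole history has divergence at most $CR/\tau$. Take
$\tau=C_1R$, with the constant $C_1$ so large that this is at most $1/8$ and the
estimates of Steps~1 and~2 apply.

\step{Step 4 (Conclusion).}
By Pinsker's inequality,
$\Pr_{\rm light}(P_t\ge0)+\Pr_{\rm heavy}(P_t<0)\ge3/4$ for every $t$.
By~\eqref{eq:loss}, each of these events costs at least $\lambda\delta^2/2$ in
its own market, on average over the current type. The two regrets therefore sum
to at least $\frac38T\lambda\delta^2\asymp T\tau^{-p}\asymp TR^{-p}$. Finally,
$1-p/3>1/(2p-1)$ because $(3-p)(2p-1)-3=(2p-3)(2-p)>0$.
\end{proof}

\section{Discussion}

\noindent\textbf{Established:} the minimax exponent in $T$ under record feedback
for context-free, linear and H\"older markets, for every $p\in(1,2]$ and
$L\sigma\ge8$. Disclosing failed trades always improves the linear exponent, and
it improves the context-free exponent exactly when $p>3/2$.
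\textbf{Remaining:} the logarithmic factors and the dependence on $d$, $L$ and
$\sigma$. The contextual algorithm searches a net, so its running time is
polynomial in $T$ but exponential in the number of features.

\step{Open questions.}
\textbf{(Q1)}~Theorem~\ref{thm:adapt} is only a lower bound. What is the exact
trade-off between moment orders, and is adaptation free within $p\le3/2$?
\textbf{(Q2)}~Theorem~\ref{thm:lower} lets the noise law vary irregularly with
the context, as the model of~\cite{zhao} permits. How much smoothness in this
dependence restores the context-free exponent in the linear model?
\textbf{(Q3)}~The algorithm of Theorem~\ref{thm:upper} does not use which trader
held which valuation, but that of Theorem~\ref{thm:free} does when $F\ne G$. Do
anonymous records change the context-free rate?

\appendix
\section{Median-of-Means for Adapted Samples}

This is the standard median-of-means bound~\cite{bubeck}, in the martingale form
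used in Section~\ref{sec:free}.

\begin{lemma}\label{lem:mom}
Let $Y_1,\dots,Y_n$ be adapted to a filtration $(\mathcal F_i)$, with
$|\E[Y_i\mid\mathcal F_{i-1}]-\nu|\le b$ and
$\E[|Y_i-\nu|^p\mid\mathcal F_{i-1}]\le s^p$. For $k\le n$, let $\hat\nu$ be a
median of the averages of $k$ consecutive blocks of length
$l=\lfloor n/k\rfloor$. With probability at least $1-e^{-k/8}$,
\[
  |\hat\nu-\nu|\le b+32\,s\,(k/n)^{1/q}.
\]
\end{lemma}

\begin{proof}
The martingale differences $\xi_i=Y_i-\E[Y_i\mid\mathcal F_{i-1}]$ have
conditional $p$-th absolute moments at most $(2s)^p$. Martingale differences
satisfy $\E|\sum_i\xi_i|^p\le2\sum_i\E|\xi_i|^p$ for $1\le p\le2$
\cite[Theorem~2]{vbe}. Apply this to one block, conditionally on everything
before it. By Markov's inequality, the block average is farther than
$b+16s\,l^{-1/q}$ from $\nu$ with conditional probability at most $1/4$. By the
Azuma--Hoeffding inequality, this happens in at least half of the blocks with
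probability at most $e^{-k/8}$. Finally, $l\ge n/(2k)$.
\end{proof}

\end{document}
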